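# The Price of a Common Treatment Partition in Group-structured Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-structured Individualized Treatment Rule (ITR) divides many treatments into a few groups, recommends one group to each patient, and draws a treatment from it in proportion to the propensity scores. One partition must serve everyone, although the treatments that work alike may differ between patients. In this article, we determine how much value this restriction can cost when the treatment effects are inner products of vectors in the unit ball of a Hilbert space. We compare the best common partition, whose recommended groups have propensity at least $1/K$, with patient-specific groups of propensity at least $1/K_0$. As $K\to\infty$, uniformly in $2\le K_0\le K$, the worst-case loss is asymptotic to
$$\frac{2W((K_0-1)/e)}{\big(\sqrt{\log K}+\sqrt{\log (K/K_0)}\big)^2},$$
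where $W$ is the Lambert function. Hence $K_0^{(2+\epsilon)^2/(8\epsilon)+o(1)}$ common groups are necessary and sufficient to guarantee loss at most $\epsilon$, for any number of treatments and any propensity scores. In equally randomized trials with groups of equal size, the worst-case loss still has order $\log K_0/\log K$. By contrast, least squares clustering of the true effect functions needs a number of groups exponential in $K_0$.

**Keywords:** Group structure, Hypercontractivity, Individualized treatment rules, Locality-sensitive hashing, Precision medicine.

## 1. Introduction

An Individualized Treatment Rule (ITR) uses a patient's characteristics to select a treatment, and its value is the mean outcome it produces. Such rules are learned by modeling the conditional outcome (Qian and Murphy, 2011) or by maximizing an Inverse Probability Weighted (IPW) estimate of the value (Zhao et al., 2012). With many treatments, most propensity scores are small and both approaches become unstable.

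Grouping the treatments is a natural remedy. Rashid et al. (2021) first cluster them and then learn a rule. Ma et al. (2023) proposed GRoup Outcome Weighted Learning (GROWL), which chooses the partition and the rule together by maximizing the value. Their rule samples within the recommended group in proportion to the propensity scores. Its IPW weight is therefore the inverse propensity of a whole group, which has order $K$ for $K$ balanced groups.

Grouping costs nothing when all patients share one partition into equivalent treatments. However, two drugs may be interchangeable for one patient and very different for another. Ma et al. (2023, Section 6) observe that a single partition then gives up value on some patients, but they do not quantify the loss. This leads to our question. *If each patient would be well served by their own partition into $K_0$ groups, how much is lost by using one common partition into $K$ groups?*

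We know of no earlier answer. The fusion methods of Ma et al. (2022) and Zhu et al. (2025) recover a partition that is assumed to be shared by all patients. Saito et al. (2024) learn policies over given clusters of actions. Li et al. (2023) bound the loss from grouping actions in terms of within-group dissimilarity. Zhou et al. (2025) select a few representative actions, which does not enlarge their propensities.

The closest mathematical results come from other fields. Lovett (2016) showed that a low-rank sign matrix contains a large, nearly constant submatrix, and Rothvoß (2014) reproved this with random halfspaces and caps. That argument suggests the order of our upper bound. It produces one submatrix for one measure, whereas we need disjoint groups that serve every patient under that patient's own propensities, and we seek the sharp constant.

Our contributions are as follows. First, we construct a random partition that uses neither the propensity scores nor the covariate distribution, and that competes with every rule having bounded IPW weights. Second, we prove that no partition does better in the worst case, including the leading constant. Third, we show that the loss has the same order in equally randomized trials. Finally, we find the worst-case loss of least squares clustering. It needs exponentially many groups in $K_0$ where value-based grouping needs polynomially many. This supports the choice made in GROWL to define the partition through the value.

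Our proofs borrow several ideas:

- Random caps are the filters of nearest neighbor search (Becker et al., 2016; Andoni et al., 2017).
- Charikar and Siminelakis (2017) used hash buckets for importance sampling, and Charikar et al. (2020) combined them with subsampling at geometric rates.
- Our last construction step is random binning, as in Wyner and Ziv (1976).
- Hypercontractivity and its reverse form were applied to hashing lower bounds by Motwani et al. (2007) and Aumüller et al. (2018), respectively.
- The Lambert constant is the familiar worst-case gap between a maximum and a softmax average.

Section 2 defines the price of a common partition and gives the construction. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

## 2. Methodology

### 2.1 Framework of Group-structured ITRs

Let $X$ be the covariates, $A\in\mathcal A=[M]$ the treatment, and $R$ the outcome, with larger outcomes preferred. Write $p(a|x)>0$ for the propensity score and $\mu(a|x)=\mathbb E[R|A=a,X=x]$. Under consistency and unconfoundedness, a stochastic rule $\pi$ has value $\mathbb E\sum_a\pi(a|X)\mu(a|X)$. For a nonempty $G\subseteq\mathcal A$, put
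$$p(G|x)=\sum_{a\in G}p(a|x),\qquad \mu(G|x)=\sum_{a\in G}\frac{p(a|x)}{p(G|x)}\,\mu(a|x).$$

A partition is a map $\delta:\mathcal A\to[K]$ with groups $G_k^\delta=\delta^{-1}(k)$. Empty groups are allowed and ignored. A group-structured ITR that recommends $G$ at $x$ has conditional value $\mu(G|x)$ and IPW weight $1/p(G|x)$. Ma et al. (2023) define the value of a partition as
$$\mathcal V_1^*(\delta)=\mathbb E\max_k\mu(G_k^\delta|X).$$

We assume no latent partition. Our only condition is a norm bound.

**Assumption 1** *There are a bounded function $\mu_0$, vectors $\theta_a$ in a Hilbert space, and a measurable feature map $\varphi$ such that*
$$\mu(a|x)=\mu_0(x)+\langle\theta_a,\varphi(x)\rangle,\qquad \|\theta_a\|\le1,\quad\|\varphi(x)\|\le1 .$$

This covers norm-bounded linear models of any dimension. It also covers the unit ball of a Reproducing Kernel Hilbert Space whose kernel is bounded by one, such as the Gaussian kernel used in GROWL. Under other norm bounds, every loss below is multiplied by the product of the two bounds.

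### 2.2 The Price of a Common Partition

Grouping stabilizes IPW estimates only if the recommended groups have substantial propensity. We therefore define
$$F_K(\delta,x)=\max\big\{\mu(G_k^\delta|x):\ p(G_k^\delta|x)\ge 1/K\big\}.\tag{1}$$
At least one of the $K$ groups always qualifies. The rule attaining (1) has IPW weights at most $K$.

The common and the patient-specific values differ in the order of maximization and expectation:
$$\mathcal V_{\rm com}(K)=\max_{\delta:\mathcal A\to[K]}\mathbb E\,F_K(\delta,X),\qquad
\mathcal V_{\rm ind}(K_0)=\mathbb E\max_{\delta:\mathcal A\to[K_0]}F_{K_0}(\delta,X).$$
In the second quantity, each patient receives their best set of propensity at least $1/K_0$. If each patient's optimal treatments have total propensity at least $1/K_0$, then $\mathcal V_{\rm ind}(K_0)$ equals the unrestricted optimum $\mathbb E\max_a\mu(a|X)$.

For integers $2\le K_0\le K$, the *price of a common partition* is
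$$\mathcal P(K_0,K)=\sup\big\{\mathcal V_{\rm ind}(K_0)-\mathcal V_{\rm com}(K)\big\}.\tag{2}$$
The supremum is over all $M$, all covariate distributions, all propensity scores, and all $\mu$ satisfying Assumption 1.

**Remark 1** *Bounded outcomes alone do not make the price small. Take $p(a|x)=1/M$, let $X$ be uniform on $\{-1,1\}^M$, and let $\mu(a|x)=x_a$. As $M\to\infty$, we have $\mathcal V_{\rm ind}(2)\to1$, while the sub-Gaussian maximal inequality gives $\mathcal V_{\rm com}(K)\le\sqrt{2K\log K/M}\to0$.*

### 2.3 Construction of the Partition

Project $\varphi(x)$ onto the span of the $\theta_a$. Then append one coordinate to bring every $\theta_a$ to unit length, and a different coordinate to do the same for $\varphi(x)$. The inner products $\langle\theta_a,\varphi(x)\rangle$ are unchanged, and all vectors are now unit vectors in a Euclidean space.

For large $K$, set
$$L=\log K,\qquad \eta=L^{-2},\qquad J=\lceil\log_2(2K)\rceil,\qquad \mathcal S=\{i\eta/2:\ i=1,\dots,\lfloor4L^5\rfloor\}.$$
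Let $\bar\Phi_s$ be the probability that a standard normal variable exceeds $\sqrt{2s}$. For $s\in\mathcal S$ and $0\le j\le J$, a *filter of type $(s,j)$* is the random set
$$S=\{a:\ \langle g,\theta_a\rangle\ge\sqrt{2s},\ \xi_a=1\}.$$
Here $g$ is a standard Gaussian vector, the $\xi_a$ are Bernoulli variables with mean $2^{-j}L^{-15}$, and all are independent. The partition is drawn in three steps.

1. For every type $(s,j)$, draw $\lceil 2^jL^6/\bar\Phi_s\rceil$ filters, all independently.
2. For each filter, form a *cell* from the treatments that lie in this filter and no other. Every remaining treatment forms a cell by itself.
3. Assign each cell independently and uniformly to one of the $K$ groups.

A cap whose direction is close to $\varphi(x)$ contains mostly treatments that are good for patient $x$. The right threshold $s$ depends on the patient's attainable outcome. The right thinning level $j$ depends on how concentrated the patient's propensities are. We include all choices because there are only polylogarithmically many. Step 3 adds expected propensity at most $1/K$ to any cell, so a much heavier cell nearly keeps its mean.

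## 3. Theoretical Properties

Let $w=w(K_0)$ be the positive solution of $we^w=(K_0-1)/e$, and define
$$\Lambda(K_0,K)=\frac{2w}{\big(\sqrt{\log K}+\sqrt{\log(K/K_0)}\big)^2}.\tag{3}$$
This quantity has order $\log K_0/\log K$. In Theorems 2, 3 and 5, $o(1)$ refers to $K\to\infty$ and is uniform in all other quantities.

### 3.1 Value Guarantee

The construction competes, patient by patient, with every rule whose IPW weights are at most $K_0$.

**Theorem 2 (Guarantee for the random partition)** *Suppose Assumption 1 holds, and draw $\delta$ as in Section 2.3. For every $2\le K_0\le K$, every propensity function, every $x$, and every stochastic rule with $\pi(a|x)\le K_0\,p(a|x)$ for all $a$,*
$$\mathbb E_\delta F_K(\delta,x)\ \ge\ \sum_a\pi(a|x)\mu(a|x)-(1+o(1))\,\Lambda(K_0,K).$$

The law of $\delta$ depends only on $K$ and the vectors $\theta_a$. If these vectors are known descriptors of the treatments, the partition can be drawn before any patient is observed.

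### 3.2 The Exact Price

Knowing the covariate distribution and the propensities does not improve the worst case.

**Theorem 3 (Price of a common partition)** *Uniformly over $2\le K_0\le K$,*
$$\mathcal P(K_0,K)=(1+o(1))\,\Lambda(K_0,K).$$

The proof of the lower bound never uses the number of groups. Splitting the treatments into more than $K$ groups therefore does not help, as long as the IPW weights must stay at most $K$.

**Corollary 4 (Number of groups required)**

*(I) For fixed $K_0$, $\mathcal P(K_0,K)\sim w/(2\log K)$ as $K\to\infty$. For $K_0=2$, the constant is $w/2=0.139\ldots$*

*(II) Fix $0<\epsilon<2$. As $K_0\to\infty$, the smallest $K\ge K_0$ with $\mathcal P(K_0,K)\le\epsilon$ is*
$$K=K_0^{(2+\epsilon)^2/(8\epsilon)+o(1)}.$$

### 3.3 Equally Randomized Trials

The extremal examples for Theorem 3 have covariate-dependent propensities and very many treatments. Neither feature is needed for the order of the loss. Suppose $p(a|x)=1/M$ and $K$ divides $M$. Call a partition *equal* if each of its $K$ groups has $M/K$ members. Let $\mathcal V_{\rm eq}(K)$ be the maximum of $\mathcal V_1^*(\delta)$ over equal partitions, so that $\mathcal V_{\rm eq}(K)\le\mathcal V_{\rm com}(K)$.

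**Theorem 5 (Equal randomization and equal groups)** *Let $2\le K_0\le K$.*

*(I) Under Assumption 1, $\mathcal V_{\rm ind}(K_0)-\mathcal V_{\rm eq}(K)\le(1+o(1))\Lambda(K_0,K)$.*

*(II) Let $M$ be a common multiple of $K_0$ and $K$ with $M/K\ge400\log K/\log K_0$. There is a linear model with $M$ treatments that satisfies Assumption 1 and*
$$\mathcal V_{\rm ind}(K_0)-\mathcal V_{\rm com}(K)\ge\frac{\log K_0}{250\log K}.$$

### 3.4 Comparison with Clustering

In the same design, consider the idealized two-step method that clusters the true effect functions and then uses the best group-based rule. Its partition $\delta^{\rm LS}$ minimizes, over equal partitions,
$$Q(\delta)=\frac1M\sum_{a}\mathbb E\Big[\big(\mu(a|X)-\mu(G^\delta_{\delta(a)}|X)\big)^2\Big].$$

**Theorem 6 (Price of clustering first)** *There are absolute constants $c,C>0$ such that, for all $2\le K_0\le K$,*
$$c\min\Big\{1,\sqrt{\tfrac{K_0}{\log K}}\Big\}\le\sup\big\{\mathcal V_{\rm ind}(K_0)-\mathcal V_1^*(\delta^{\rm LS})\big\}\le C\min\Big\{1,\sqrt{\tfrac{K_0}{\log K}}\Big\}.$$
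*The supremum is over equally randomized models satisfying Assumption 1 with $K$ dividing $M$. The lower bound holds in a model where $\delta^{\rm LS}$ is unique up to labels and each patient has at most two distinct treatment effects.*

For a small target loss $\epsilon$, clustering thus requires $\exp\{\Theta(K_0/\epsilon^2)\}$ groups in the worst case. By Theorem 5, maximizing the value over the same partitions requires $K_0^{\Theta(1/\epsilon)}$ groups. Both methods are given the true $\mu$, so the gap comes entirely from the criterion.

## 4. Discussion

A common partition remains useful when the latent groups vary between patients. Under a norm bound, polynomially many common groups can replace $K_0$ patient-specific ones, and Corollary 4 gives the exact degree of the polynomial. The partition that makes its groups most homogeneous can miss this guarantee by a wide margin.

These results concern the population approximation error. They do not address estimation of the partition from data. They are also worst-case and, for the leading constant, asymptotic. The powers of $\log K$ in Section 2.3 were chosen for ease of proof, and the construction is not intended for small $K$. For equally randomized trials we have found the order of the price, but its leading constant remains open.

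## Appendix

Appendix A states four lemmas, Appendix B proves the main results, and Appendix C proves the lemmas. Throughout, $L=\log K$, $\kappa=\log K_0$, and
$$\psi(u)=\frac{1-u}{1+u}.$$
We write $q_s(u)$ for the probability that two standard normal variables with correlation $u$ both exceed $\sqrt{2s}$.

## Appendix A. Useful Lemmas

**Lemma 7 (Properties of $w$ and $\Lambda$)** *We have $1/4\le w\le\kappa$, $K_0/e\le(1+w)e^w\le K_0$, and $\Lambda(K_0,K)\ge1/(8L)$. Uniformly in $2\le K_0\le K$, $|w-\kappa|=O(\log L)$. If $K'\le K$ and $\log(K/K')=O(\log L)$, then $\Lambda(K_0,K')/\Lambda(K_0,K)\to1$ uniformly in $K_0\le K'$, and $\Lambda(K_0,K)\to2$ uniformly in $K'<K_0\le K$.*

**Lemma 8 (Gaussian caps)** *For $s>0$, the function $u\mapsto q_s(u)e^{s\psi(u)}$ is nondecreasing on $(-1,1]$, and*
$$\frac{q_s(u)}{\bar\Phi_s}\ge\frac{e^{-s\psi(u)}}{2\pi(1+s)(2+\psi(u))^{3/2}}.$$

**Lemma 9 (Mean after tilting)** *Let $L'\ge\kappa$ and $\lambda=(\sqrt{L'}+\sqrt{L'-\kappa})^2/2$. Let $U_a\in[-1,1]$, and let $(\pi_a)$ and $(p_a)$ be probability vectors with $\pi_a\le K_0p_a$. For $\eta>0$, put $t=\sum_a\pi_aU_a-w/\lambda-\eta$. If $t>-1$ and $s\psi(t)\ge L'$, then*
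$$\sum_ap_a\,q_s(U_a)(U_a-t)\ge\eta\, q_s(t)/e .$$

For $a,x\in\{-1,1\}^d$ and $|u|<1$, let $N_u(a|x)=\prod_{i=1}^d(1+ua_ix_i)/2$ and $N_u(G|x)=\sum_{a\in G}N_u(a|x)$.

**Lemma 10 (Simultaneous bound for all groups)** *Let $0<u<1$, $r=4u/(1+u)^2$, and $T>1$. Fix any partition of $\{-1,1\}^d$, and let $X$ be uniform on this cube. With probability at least $1-2T^{-(1-u)/u}$, every group $G$ satisfies*
$$N_u(G|X)\le T^2N_{-u}(G|X)^{1-r}.$$

## Appendix B. Proofs of Theorems

### Proof of Theorem 2:

We take $K$ larger than a suitable absolute constant. Fix $x$ and subtract $\mu_0(x)$ from all outcomes. Write $p_a=p(a|x)$, $U_a=\langle\theta_a,\varphi(x)\rangle$, $v=\sum_a\pi(a|x)U_a$, and $F=F_K(\delta,x)\in[-1,1]$. Let $\bar U(G)$ be the $p$-weighted mean of $U$ on $G$.

Put $K'=K/L^{27}$ and $L'=\log K'$. If $K_0>K'$, the claim follows from $v-F\le2$ and Lemma 7. Otherwise take $\lambda$ as in Lemma 9, so that $w/\lambda=\Lambda(K_0,K')$, and set
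$$t=v-w/\lambda-\eta,\qquad t'=t-\eta .$$
Since $\eta=L^{-2}=o(\Lambda(K_0,K))$, Lemma 7 shows that it suffices to prove
$$\mathbb EF\ge t'-8\eta.\tag{4}$$
This is trivial if $t'\le-1$. We therefore assume $-1+\eta<t\le1-\eta$.

We begin with two facts. Number all the filters $S_1,\dots,S_N$. The probability $\iota_i=\Pr(a\in S_i)$ does not depend on $a$. Since $J+1\le2L$,
$$\sum_i\iota_i\le4L^5\cdot2L\cdot2L^6\cdot L^{-15}\le\eta.\tag{5}$$
Next, condition on the filters and let $C$ be a cell with $p(C)\ge L^2/K$. Its group $G$ qualifies in (1). Moreover, $\bar U(G)\ge\bar U(C)-2p(G\setminus C)/p(C)$, and $p(G\setminus C)$ has conditional mean at most $1/K$. Hence
$$\mathbb E[F\mid\text{filters}]\ge\bar U(C)-2\eta.\tag{6}$$

Suppose some treatment has $U_a\ge t'$ and $p_a\ge L^2/K$. By (5), with probability at least $1-\eta$ it lies in no filter and is a cell by itself. Then (6) gives $\mathbb EF\ge t'-4\eta$. For the rest of the proof we may thus assume
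$$p_a<L^2/K\quad\text{whenever }U_a\ge t'.\tag{7}$$
Call a filter $S$ *successful* if
$$Z(S):=\sum_{a\in S}p_a(U_a-t')\ge4L^2/K .$$
A successful filter has $\bar U(S)\ge t'$ and $p(S)\ge2L^2/K$.

*Step 1: choice of the type.* Since $\eta/2\le\psi(t)\le2/\eta$, the numbers $s\psi(t)$ for $s\in\mathcal S$ start at or below one, have spacing at most one, and reach at least $L-1$. Choose $s\in\mathcal S$ with $L'\le s\psi(t)\le L'+1$. Define
$$B_g=\{a:\langle g,\theta_a\rangle\ge\sqrt{2s}\},\qquad Y=\sum_{a\in B_g}p_a(U_a-t),\qquad E=\{\langle g,\varphi(x)\rangle\ge\sqrt{2s}\}.$$
We have $s\le2L^3$ and $\psi(t)\le2L^2$. Lemmas 8 and 9 give, for an absolute constant $c>0$,
$$\mathbb E[Y|E]=\frac1{\bar\Phi_s}\sum_ap_aq_s(U_a)(U_a-t)\ge cL^{-8}e^{-L'}\ge2m,\qquad m:=L^{18}/K .$$
As $Y\le2\le2^{J+1}m$, integrating the tail over dyadic intervals gives
$$2m\le m+\sum_{j=0}^J2^jm\Pr(Y\ge2^jm\,|\,E).$$
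Hence some $j\in\{0,\dots,J\}$ satisfies
$$\Pr(Y\ge2^jm)\ge\frac{2^{-j}\bar\Phi_s}{2L}.\tag{8}$$

*Step 2: existence of a successful filter.* Consider a filter $S$ of this type $(s,j)$, and condition on a vector $g$ with $Y\ge2^jm$. Put $\beta=2^{-j}L^{-15}$ and $\nu=\beta p(B_g)$. Then $\beta Y\ge L^3/K$, so $\nu\ge\beta Y/2\ge L^2/K$ and
$$\mathbb E_\xi Z(S)=\beta Y+\eta\nu\ge4L^2/K+\eta\nu .$$
The positive part of $Z(S)$ is at most $2\sum_{a\in B_g,\,U_a\ge t'}\xi_ap_a$. By (7),
$$\mathbb E_\xi[(Z(S)^+)^2]\le4(\nu^2+\nu L^2/K)\le8\nu^2 .$$
The Cauchy–Schwarz inequality now gives
$$\eta\nu\le\mathbb E_\xi\big[Z(S)^+\mathbb I[S\text{ successful}]\big]\le\big(8\nu^2\,{\Pr}_\xi(S\text{ successful})\big)^{1/2}.$$
The conditional success probability is therefore at least $\eta^2/8$. By (8), each filter of type $(s,j)$ succeeds with probability at least $2^{-j}\bar\Phi_s/(16L^5)$. There are at least $2^jL^6/\bar\Phi_s$ such filters, so
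$$\Pr(\text{no filter is successful})\le e^{-L/16}\le\eta.\tag{9}$$

*Step 3: removal of overlaps.* Let $I$ be the first successful index. Let $O$ be the fraction of $p(S_I)$ that also lies in other filters, with $O=0$ if there is no success. For each $i$, let $I_i$ be the first successful index other than $i$. When $I$ exists and $i\ne I$, we have $I_i=I$. Therefore
$$O\le\sum_i\frac{p(S_i\cap S_{I_i})}{p(S_{I_i})},$$
where a term is zero if $I_i$ does not exist. The set $S_{I_i}$ is a function of the filters other than $S_i$. By independence, the $i$-th term has mean at most $\iota_i$, and (5) gives $\mathbb EO\le\eta$.

If there is a success and $O\le1/2$, the cell of $S_I$ has propensity at least $L^2/K$ and mean at least $t'-2O$, so (6) applies. If $O>1/2$, then $F\ge-1\ge t'-4O$. In all cases,
$$\mathbb E[F\mid\text{filters}]\ge t'-4O-2\eta-2\,\mathbb I[\text{no filter is successful}].$$
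Taking expectations and using (9) proves (4). ∎

### Proof of Theorem 3:

For the upper bound, apply Theorem 2 to the rule attaining $\mathcal V_{\rm ind}(K_0)$, whose weights are at most $K_0$. Integrate over $X$. Some realization of $\delta$ does at least as well as the average.

For the lower bound, set
$$\zeta=L^{-1/3},\qquad r=\frac{(1-\zeta)(1+w)}{\log(5K)},\qquad T=e^{\zeta(1+w)/2},\qquad z_0=e^{1+w}=\frac{K_0-1}{w}.$$
Then $z_0=T^2(5K)^r$. Lemma 7 gives $z_0\le4K_0$, so $0<r<1-\zeta$ for large $K$. Let $u=r/(1+\sqrt{1-r})^2$, which solves $r=4u/(1+u)^2$. Since $u\le r$, we have $u\le(1+w)/L$ and $1-u\ge\zeta$. Thus
$$2T^{-(1-u)/u}\le2e^{-\zeta^2L/2}=o(1).\tag{10}$$

Let $d$ be odd and $\mathcal A=\{-1,1\}^d$, and let $X$ be uniform on $\{-1,1\}^d$. With $\rho=1/K_0$, define
$$\mu(a|x)=\frac{\langle a,x\rangle}{d},\qquad p(a|x)=\rho N_u(a|x)+(1-\rho)N_{-u}(a|x).$$
Assumption 1 and positivity hold. Under $N_{\pm u}(\cdot|x)$, the variable $\mu(a|x)$ has mean $\pm u$ and variance at most $1/d$. Writing $f(G|x)=(1-\rho)N_{-u}(G|x)/p(G|x)$, we obtain
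$$\big|\mu(G|x)-u+2uf(G|x)\big|\le\frac1{\sqrt d\,p(G|x)}.\tag{11}$$

First take $G_x=\{a:\langle a,x\rangle>0\}$. By symmetry, $N_{-u}(G_x|x)=1-N_u(G_x|x)=:e_d$, and $e_d\to0$ as $d\to\infty$. Since $\rho\le1/2$, we have $p(G_x|x)=\rho+(1-2\rho)e_d\ge\rho$. By (11),
$$\liminf_{d\to\infty}\mathcal V_{\rm ind}(K_0)\ge u.\tag{12}$$

Now fix a common partition and a point $x$ at which the conclusion of Lemma 10 holds. Let $G$ be a group with $p(G|x)\ge1/K$. Put $b=N_{-u}(G|x)$ and $z=N_u(G|x)/b$. Then $1/b\le K(1-\rho+\rho z)$, while Lemma 10 gives $z\le T^2b^{-r}$. Hence
$$h(z):=\frac z{(1-\rho+\rho z)^r}\le T^2K^r=\frac{z_0}{5^r}\le h(z_0).$$
The function $h$ is strictly increasing because $r<1$. So $z\le z_0$, and
$$f(G|x)=\frac{K_0-1}{K_0-1+z}\ge\frac w{1+w}.$$
At every other $x$ we use $f\ge0$. Combining this with (10)–(12) and letting $d\to\infty$ with $K_0$ and $K$ fixed gives
$$\mathcal P(K_0,K)\ge(1-o(1))\frac{2uw}{1+w}=(1-o(1))\frac{2w}{L(1+\sqrt{1-r})^2}.$$
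By Lemma 7, $r-\kappa/L\to0$ uniformly in $K_0$. The last expression is therefore $(1-o(1))\Lambda(K_0,K)$. ∎

### Proof of Corollary 4:

Part (I) is immediate from (3). For part (II), note that $w/\kappa\to1$ as $K_0\to\infty$. Thus, uniformly in $K\ge K_0$,
$$\mathcal P(K_0,K)=\frac{2r}{(1+\sqrt{1-r})^2}+o(1),\qquad r=\kappa/L .$$
The leading term is continuous and strictly increasing on $[0,1]$. It equals $\epsilon$ at $r=8\epsilon/(2+\epsilon)^2$. ∎

### Proof of Theorem 5:

(I) Put $K'=\lfloor K/L^2\rfloor$. If $K_0>K'$, use Lemma 7 and the fact that the loss is at most two. Otherwise Theorem 3 and Lemma 7 give a partition $\delta$ with
$$\mathbb EF_{K'}(\delta,X)\ge\mathcal V_{\rm ind}(K_0)-(1+o(1))\Lambda(K_0,K).$$
List the treatments group by group, and cut the list into $K$ consecutive blocks of equal size. A group of propensity at least $1/K'$ consists of whole blocks, apart from at most a fraction $2/L^2$ of its members. For every $x$, one of those blocks has mean at least the group mean minus $4/L^2$. Since $4/L^2=o(\Lambda(K_0,K))$, the blocks form the required partition.

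(II) Put $m=M/K$, $b=\lfloor\log_2K_0\rfloor$, $\ell=\lceil(40L/b)^2\rceil$, and $d=b\ell$. Then $b\ge0.7\kappa$, $m\ge256L/b$, and $\sqrt\ell\le41L/b$. Draw $c_1,\dots,c_M$ independently and uniformly from $\{-1,1\}^d$. Let $X$ be uniform on the same cube, and let $\mu(a|x)=\langle c_a,x\rangle/d$. We bound both values on average over the $c_a$.

For a set $G$, let $\bar c_G$ be the average of its vectors. If $V$ is a sum of $m$ independent signs and $Z$ is an independent standard normal variable, then
$$\mathbb Ee^{V^2/(4m)}=\mathbb Ee^{ZV/\sqrt{2m}}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$
So $\mathbb Ee^{m\|\bar c_G\|^2/4}\le2^{d/2}$ when $|G|=m$. There are at most $(eK)^m$ such sets. The average over a larger set is a convex combination of the averages over its subsets of size $m$. Jensen's inequality therefore gives
$$\mathbb E\max_{|G|\ge m}\|\bar c_G\|^2\le4\log(eK)+2d/m\le10L+2d/m .$$
For any partition, at most $K$ groups qualify in (1), and each has at least $m$ members. The sub-Gaussian maximal inequality yields $\mathcal V_{\rm com}(K)\le\sqrt{2L}\max_{|G|\ge m}\|\bar c_G\|/d$. Hence
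$$\mathbb E\,\mathcal V_{\rm com}(K)\le\frac{5L}d+2\sqrt{\frac L{md}}\le\frac1{4\sqrt\ell}.$$

Next fix $x$. Split the coordinates into $b$ blocks of length $\ell$, and split the treatments into batches of size $K_0$. In each batch, run a knockout tournament among $2^b$ fixed members. In round $j$, the treatment with the larger inner product with $x$ on block $j$ advances, with ties broken by position. The batch winners form a set of propensity $1/K_0$.

The coordinate blocks are independent. Each therefore contributes $\mathbb E\max(V_1,V_2)$ to a winner's expected inner product, where $V_1$ and $V_2$ are independent sums of $\ell$ signs. A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/2}$ (Szarek, 1976). So $\mathbb E\max(V_1,V_2)=\mathbb E|V_1-V_2|/2\ge\sqrt\ell/2$, and $\mathbb E\,\mathcal V_{\rm ind}(K_0)\ge1/(2\sqrt\ell)$.

Some realization of the $c_a$ thus has loss at least $1/(4\sqrt\ell)\ge b/(164L)\ge\kappa/(250L)$. ∎

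### Proof of Theorem 6:

For a group $G$, let $Q(G)=\mathbb E_X\operatorname{Var}_{a\in G}\mu(a|X)$, with $a$ uniform on $G$. For an equal partition, $Q(\delta)$ is the average of $Q(G)$ over its groups.

*Upper bound.* Fix $x$ and a set with at least $M/K_0$ members. By the Cauchy–Schwarz inequality, the average of the residuals $\mu(a|x)-\mu(G^\delta_{\delta(a)}|x)$ over this set is at most $\sqrt{K_0}$ times their root mean square over $\mathcal A$. Integrating over $X$ gives
$$\mathcal V_{\rm ind}(K_0)-\mathcal V_1^*(\delta)\le\sqrt{K_0Q(\delta)}.$$
The loss is also at most two. It remains to find an equal partition with $Q(\delta)=O(1/L)$.

Work in the Euclidean space of Section 2.3, and let $\Sigma=\mathbb E\varphi(X)\varphi(X)^T$, which has trace one. The Gaussian variables $\Gamma_a=\langle\Sigma^{1/2}g,\theta_a\rangle$ satisfy $\mathbb E\max_a\Gamma_a\le1$ and
$$\mathbb E(\Gamma_a-\Gamma_{a'})^2=\mathbb E\big(\mu(a|X)-\mu(a'|X)\big)^2 .$$
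Sudakov's inequality states that $n$ centered jointly Gaussian variables with pairwise $L_2$ distances at least $\varrho$ have expected maximum at least $c_0\varrho\sqrt{\log n}$, for an absolute $c_0>0$ (Ledoux and Talagrand, 1991, Theorem 3.18). With $\varrho^2=2/(c_0^2L)$, a maximal $\varrho$-separated set of effect functions thus has at most $\sqrt K$ members.

Assign each treatment to a member within distance $\varrho$, list the treatments class by class, and cut the list into $K$ equal blocks. A block inside one class has $Q(G)\le\varrho^2$. Fewer than $\sqrt K$ blocks meet two or more classes, and each of these has $Q(G)\le1$. Hence $Q(\delta)\le\varrho^2+K^{-1/2}=O(1/L)$.

*Lower bound.* Let $d=\lceil16L\rceil$. Choose $c_1,\dots,c_K\in\{-1,1\}^d$ with pairwise Hamming distances at least $d/4$. Such vectors exist because, by Hoeffding's inequality, a random pair fails with probability at most $e^{-d/8}\le K^{-2}$. Flip signs so that each coordinate equals $+1$ in at least half of the vectors.

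Take $\mathcal A=[K]\times[K_0]$ and
$$\theta_{(i,j)}=\big(c_i/\sqrt{2d},\ \beta \mathbf e_j\big)\in\mathbb R^{d+K_0},\qquad\beta^2=\min\{1/2,\ K_0/(16d)\},$$
where $\mathbf e_j$ is the $j$-th coordinate vector of $\mathbb R^{K_0}$. With probability $1/2$, let $\varphi(X)$ be uniform on the first $d$ coordinate vectors. Otherwise let it be uniform on the last $K_0$. Each patient has at most two distinct effects, and the better one has propensity at least $1/K_0$. So $\mathcal V_{\rm ind}(K_0)$ is the unrestricted optimum.

Call $\{i\}\times[K_0]$ a row. Let $G$ have $K_0$ members, and let $1-\gamma$ be the largest fraction of them lying in one row. Let $h$ be the distribution of the second index in $G$. Then
$$Q(G)=\frac{\operatorname{tr}\operatorname{Cov}_G(c_i)}{4d^2}+\frac{\beta^2(1-\|h\|_2^2)}{2K_0}.$$
Two independent draws from $G$ lie in different rows with probability at least $\gamma$. Their vectors $c_i$ are then at squared distance at least $d$, so the trace is at least $d\gamma/2$.

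The distribution $h$ is within $2\gamma$ of the uniform distribution in $\ell_1$ distance, so $\|h\|_2^2\le1/K_0+2\gamma$. It follows that
$$Q(G)\ge Q(\text{row})+\frac\gamma{8d}-\frac{\beta^2\gamma}{K_0}\ge Q(\text{row})+\frac\gamma{16d}.$$
The rows therefore form the unique least squares partition. For patients of the second kind, every row has mean $\beta/K_0$, whereas the optimum is $\beta$. The loss is at least $\beta(1-1/K_0)/2\ge\beta/4$, which has the stated order. ∎

## Appendix C. Proofs of Lemmas

### Proof of Lemma 7:

Since $e^{1/4}/4<1/e$, we have $w\ge1/4$, and so $\Lambda(K_0,K)\ge w/(2L)\ge1/(8L)$. From $1\le e^w\le1+we^w$ we get
$$K_0/e\le1+(K_0-1)/e\le(1+w)e^w\le1+2(K_0-1)/e\le K_0 .$$
In particular $w\le\kappa$. The identity $1+w+\log w=\log(K_0-1)$ then gives $|w-\kappa|=O(\log L)$.

Replacing $K$ by $K'$ changes each square root in (3) by $O(\sqrt{\log L})$, while their sum is at least $\sqrt L$. This proves the claim about the ratio. If $K_0>K'$, then $L-\kappa=O(\log L)$ and $w=L+O(\log L)$, so $\Lambda(K_0,K)\to2$. ∎

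### Proof of Lemma 8:

The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner (Plackett, 1954). Thus $q_s(-1)=0$ and
$$q_s'(u)=\frac{e^{-2s/(1+u)}}{2\pi\sqrt{1-u^2}} .$$
Integrating, and changing variables through $\psi$, gives
$$q_s(u)e^{s(1+\psi(u))}=\frac1{2\pi}\int_0^\infty\frac{e^{-sy}\,dy}{(1+\psi(u)+y)\sqrt{\psi(u)+y}} .$$
The right side increases with $u$. For the lower bound, restrict the integral to $[0,1]$, and use $\int_0^1e^{-sy}dy\ge1/(1+s)$ and $\bar\Phi_s\le e^{-s}$. ∎

### Proof of Lemma 9:

Let $H(z)=ze^{\min(z,\kappa)}$. We first show that
$$\lambda\,q_s(u)(u-t)\ge q_s(t)\,H(\lambda(u-t)),\qquad -1\le u\le1.\tag{13}$$
At $u=-1$, the left side is zero and the right side is negative. For $u>-1$, write $y=u-t$ and
$$D=s(\psi(t)-\psi(u))=s\psi(t)\,\frac{2y}{(1+u)(1-t)} .$$
By Lemma 8, $q_s(u)/q_s(t)$ is at least $e^D$ when $y\ge0$ and at most $e^D$ when $y<0$. Also $(1+u)(1-t)\le(2+y)^2/4$.

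If $y<0$, then $D\le2L'y\le\lambda y$, which gives (13). If $y\ge0$, then $D\ge8L'y/(2+y)^2$. The point $y_0=\kappa/\lambda$ lies in $(0,2]$, and direct substitution shows $8L'/(2+y_0)^2=\lambda$. Hence $D\ge\lambda y$ for $0\le y\le y_0$. Since $y/(2+y)^2$ increases on $[0,2]$, we have $D\ge\kappa$ for $y_0\le y\le2$. This proves (13).

Next we claim that, for all real $z$,
$$H(z)\ge-1/e\qquad\text{and}\qquad H(z)\ge we^w+(1+w)e^w(z-w).\tag{14}$$
The first bound holds because the minimum of $ze^z$ is $-1/e$. The second holds on $[-2,\kappa]$ because $ze^z$ is convex there and $w\le\kappa$. It extends to $z>\kappa$ because the slope of $H$ there is $K_0\ge(1+w)e^w$. For $z<-2$, the line lies below its value at $-1$, which is at most $H(-1)=-1/e$.

Write $p_a=\pi_a/K_0+(p_a-\pi_a/K_0)$, where both parts are nonnegative. Apply the second bound in (14) to the first part, and the first bound to the second part. Since $\sum_a\pi_a\lambda(U_a-t)=w+\lambda\eta$,
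$$\sum_ap_aH(\lambda(U_a-t))\ge\frac{we^w+(1+w)e^w\lambda\eta}{K_0}-\frac{K_0-1}{eK_0}=\frac{(1+w)e^w}{K_0}\,\lambda\eta\ge\frac{\lambda\eta}e .$$
Together with (13), this proves the lemma. ∎

### Proof of Lemma 10:

For $f\ge0$ on the cube, let $N_uf(x)=\sum_aN_u(a|x)f(a)$, and take norms under the uniform measure. We use two classical inequalities:

- If $1<p_1<p_2$ and $u^2\le(p_1-1)/(p_2-1)$, then $\|N_uf\|_{p_2}\le\|f\|_{p_1}$ (Bonami, 1970).
- If $p_2<p_1<1$ and $u^2\le(1-p_1)/(1-p_2)$, then $\|N_uf\|_{p_2}\ge\|f\|_{p_1}$ (Borell, 1982; see also Mossel et al., 2006).

Let $G$ be a nonempty group, $\alpha=|G|/2^d$, and $\psi=\psi(u)$. Apply the first inequality to the indicator of $G$ with $(p_1,p_2)=(1+u,1+1/u)$. Apply the second with $(p_1,p_2)=(1-u,1-1/u)$, noting that $N_{-u}(G|x)=N_u(G|-x)$. This gives
$$\mathbb E\,N_u(G|X)^{(1+u)/u}\le\alpha^{1/u},\qquad\mathbb E\,N_{-u}(G|X)^{-(1-u)/u}\le\alpha^{-1/u}.$$
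By Markov's inequality,
$$\Pr\big(N_u(G|X)>T\alpha^{\psi}\big)\le\alpha T^{-(1+u)/u},\qquad\Pr\big(N_{-u}(G|X)<\alpha^{1/\psi}/T\big)\le\alpha T^{-(1-u)/u}.$$
The values of $\alpha$ sum to one over the groups. So with probability at least $1-2T^{-(1-u)/u}$, neither event occurs for any group. In that case, since $\psi^2=1-r$,
$$N_u(G|X)\le T(\alpha^{1/\psi})^{\psi^2}\le T^2N_{-u}(G|X)^{1-r}.\qquad∎$$
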